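\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\POVM}{\mathcal{H}_{\mathrm{POVM}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Near-Optimal Measurement Budgets for Estimating\\ Quantum Classifier Scores with Limited Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary quantum classifier $M$ on $\mathbb{C}^d$ reveals its scores $\Tr(M\rho_i)$ on $n$ training states only through measurement shots. Catak balanced the error in these scores against the sampling error under a budget of $B$ shots, obtained the rate $(d/B)^{1/4}$ up to a logarithm, and asked whether adaptive measurements can do better. We determine the smallest mean absolute score error, in the worst case over training sets and over $0\preceq M\preceq I$, when the states are classically known and $M$ is a black box. The experimenter may choose inputs adaptively, entangle them with a quantum memory, and process up to $t$ shots coherently. For $n,B\ge d$ and $t\le B$, the answer up to factors $O(\sqrt{\log d})$ is
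\[
\sqrt{\frac dB}+\min\left\{\sqrt{\frac{n}{B_t}},\ \Bigl(\frac d{B_t}\Bigr)^{1/4},\ \frac{d}{B^{1/2}t^{1/4}}\right\},
\qquad B_t=B\Bigl(1+\frac td\Bigr).
\]
Hence the rate $(d/B)^{1/4}$ and the allocation $n\approx\sqrt{dB}$ are optimal up to logarithms whenever $t\le d$ and $B\le d^3/t$. This includes coherence lengths exponential in the number of qubits. With full coherence the error is $\Theta(\sqrt{d/B})$, so one shot per training state already brings it below the sample term. The lower bound rests on a matrix concentration inequality for the log-likelihood gradient of an arbitrary sequential quantum experiment. It concerns the individual scores, and not the easier task of estimating the risk for one fixed loss and labeling.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

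Each execution of a quantum classifier returns one bit. For a measurement operator $M$ and an input $\rho$, that bit has mean $\Tr(M\rho)$, the \emph{score} of $\rho$. An experiment that evaluates $M$ on states $\rho_1,\dots,\rho_n$ must recover the scores $p_i=\Tr(M\rho_i)$ from a limited number $B$ of such shots.

Catak~\cite{catak} analyzed the procedure that measures every state $S=B/n$ times. The resulting generalization bound has a sample term of order $\sqrt{d/n}$ and a shot term of order $\sqrt{(\log n)/S}$. The shot term enters the proof as a bound on
\begin{equation}
\frac1n\sum_{i=1}^n|\hat p_i-p_i|,
\label{eq:gap}
\end{equation}
which we call the \emph{score gap}. Up to logarithms, the two terms balance at $n=\sqrt{dB}$, where both equal $(d/B)^{1/4}$. Problem OP4 of~\cite{catak} asks whether adaptive measurement strategies improve this rate.

For one fixed loss and labeling, the risk can be estimated at a faster rate without learning the scores~\cite{senge,giles}. The scores themselves are needed to control all losses and labelings at once, or to learn a model that reproduces the classifier. We ask how small the score gap can be made by any experiment that uses the classifier $B$ times. There are two extreme cases.

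\medskip\noindent\textbf{Classical records only.}
The experimenter may choose every input in the light of earlier outcomes, and need not restrict the inputs to training states. Nothing quantum is carried from one shot to the next.

\medskip\noindent\textbf{Full coherence.}
Every input is entangled with a memory that is measured only at the end. The experimenter then need not decide which training state a given shot refers to.

\medskip
We interpolate between these cases with a \emph{coherence length} $t$, the number of shots that may be made before the memory must be measured. Suppose that the training states are classically known, that $M$ is an arbitrary black-box measurement, and that $n,B\ge d$. Put $B_t=B(1+t/d)$. Theorem~\ref{thm:main} shows that the optimal worst-case score gap is, up to factors $O(\sqrt{\log d})$,
\begin{equation}
\Gamma(n,d,B,t)=
\underbrace{\sqrt{\frac dB}}_{\text{coherent limit}}
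+\min\Biggl\{
\underbrace{\sqrt{\frac n{B_t}}}_{\text{statewise term}},\
\underbrace{\Bigl(\frac d{B_t}\Bigr)^{1/4}}_{\text{pooled term}},\
\underbrace{\frac{d}{B^{1/2}t^{1/4}}}_{\text{tomographic term}}
\Biggr\}.
\label{eq:rate}
\end{equation}

In this model we prove the following.
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item \textbf{A lower bound against adaptive and entangled protocols.}
For $t\le d$, $d\le B\le d^3/t$ and $n\ge\sqrt{dB}$, no protocol beats $(d/B)^{1/4}$ by more than a factor $O(\sqrt{\log d})$. For $t=1$ the factor is a constant.

\item \textbf{A protocol that passes this barrier.}
An explicit measurement with coherence length $t$ multiplies the effective budget by a factor of order $t/(d\log d)$, until the coherent limit is reached. For $t=B$ the optimal score gap is $\Theta(\sqrt{d/B})$ for every $n\ge d$.

\item \textbf{An allocation rule for every coherence length.}
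For $d\le B\le d^2+d^3/t$, the choice $n^*\approx\sqrt{B(d+t)}$ minimizes the sum of the sample term and the score gap, up to logarithms of $d$. It moves from the rule of~\cite{catak} at $t\le d$ to about one shot per state at $t=B$.

\item \textbf{The shot cost of learning a measurement.}
Predicting the scores of an unknown $M$ to small mean absolute error $\varepsilon$, under an arbitrary distribution of classically described inputs, takes $\Theta(\min\{d/\varepsilon^4,d^2/\varepsilon^2\})$ shots for $t=1$. With full coherence it takes $\Theta(d/\varepsilon^2)$.
\end{enumerate}

Section~\ref{sec:related} places these results among earlier ones. Section~\ref{sec:model} defines the model and states the theorems, Section~\ref{sec:discussion} discusses their meaning and limits, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

% ============================================================
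\section{Related Work}
\label{sec:related}
% ============================================================

Three questions separate the neighboring results. (Q1)~Are many individual expectation values estimated? (Q2)~Is the guarantee informative with far fewer than $d^2$ uses of the unknown object? (Q3)~Is the dependence on the coherence length determined? Table~\ref{tab:related} records the answers.

\begin{table}[h]
\centering
\caption{Earlier results and the three questions above.}
\label{tab:related}
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Line of work}&\textbf{Target}&\textbf{Q1}&\textbf{Q2}&\textbf{Q3}\\
\midrule
Equal allocation~\cite{catak}&Risk, through the scores&\checkmark&\checkmark&$\times$\\
Fixed-loss estimation~\cite{senge,giles}&One risk value&$\times$&\checkmark&$\times$\\
Measurement tomography~\cite{mb}&The whole operator&\checkmark&$\times$&$\times$\\
$t$-copy tomography~\cite{cll,psw,klmr}&A whole state&\checkmark&$\times$&\checkmark\\
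Shadow tomography~\cite{jhl,gpstw}&Listed observables&\checkmark&\checkmark&$\times$\\
\textbf{This work}&Listed scores&\checkmark&\checkmark&\checkmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Estimating one risk value~\cite{senge,giles,nguyen}.}
The follow-up to~\cite{catak} reported by Senge obtains the tight rate $\sqrt{d/B}$ for the absolute loss and the rate $B^{-1/2}$ for polynomial losses. It also removes the $\log n$ from the shot term. For a Lipschitz loss, multilevel Monte Carlo estimates the risk of a fixed classifier to error $O(B^{-1/2}\log B)$; see~\cite{nguyen} for refinements for convex losses. These methods let the errors of different states cancel, so they do not control~\eqref{eq:gap}.

\paragraph{Learning a measurement~\cite{chy,mb}.}
Cheng, Hsieh and Yeh show that the number of training states needed to learn a binary measurement is linear in $d$. Their fat-shattering scale, $d/\varepsilon^2$ states at margin $\varepsilon$, is the size of our hard training set. Mele and Bittel learn the whole of $M$ in operator norm from $O(d^2/\varepsilon^2)$ uses.

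\paragraph{Limited entanglement~\cite{cll,psw,klmr,cgz,skj}.}
Chen, Li and Liu found the $\sqrt t$ gain of $t$-copy measurements in state tomography. Pelecanos, Spilecki and Wright sharpened the upper bound, and we use their estimator for the tomographic term. The closest lower-bound technique is that of Keskin, Luo, Majid and Radzihovsky, who bound the Fisher information of one block of copies and sum over blocks. We follow the same outline, whose single-copy form goes back to Gill and Massar~\cite{gm}. Our blocks consist of sequential coherent queries, and our target is a list of scores. Both differences require new estimates. Few-copy shadow tomography at high precision is treated in~\cite{cgz}, and channel learning with limited parallel access in~\cite{skj}.

\paragraph{Pretty good and weak measurements~\cite{mlw,jhl,gpstw,sinha,tc}.}
Mishra, Lami and Wilde prove that the pretty good measurement has at most twice the optimal mean square error. Jeronimo, Huang and Liu combine this with the minimax theorem for shadow tomography, and Grewal et al.\ also take the pretty good measurement as their tool. Our upper bound at the endpoint $t=B$ is a direct application of that method. For shorter blocks we need estimates that can be averaged, so we construct unbiased ones. The construction couples many copies weakly to a pointer, as Sinha does. It cancels back-action with a conjugate system, an idea taken from Tsang and Caves.

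\paragraph{Matrix concentration~\cite{sbt,glss}.}
We use the multivariate trace inequality of Sutter, Berta and Tomamichel. Garg, Lee, Song and Srivastava used it earlier to prove concentration for sums of dependent matrices.

\paragraph{Summary.}
The upper bounds at $t=1$ and $t=B$, and the tomographic upper bound, come from known methods. To our knowledge, the matching lower bound, the threshold at $t\approx d$, and the protocol that attains the rate beyond this threshold are new.

% ============================================================
\section{System Model and Main Results}
\label{sec:model}
% ============================================================

\subsection{Shots and Coherent Blocks}

\paragraph{Notation.}
Throughout, $d\ge2$, $\Lambda=\log(2d)$ and $\POVM=\{M:0\preceq M\preceq I\}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

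\paragraph{Shots.}
A shot hands a $d$-dimensional register to the device. The device measures it with $M_+=M$ and $M_-=I-M$, discards it, and returns the outcome $s\in\{+1,-1\}$. This is the only access to $M$. The experimenter has classical descriptions of $\rho_1,\dots,\rho_n$, as when they encode classical data.

\paragraph{Protocols.}
A \emph{block} of length $u$ makes $u$ shots with a quantum memory of any size. Before each shot it applies an arbitrary channel, depending on the earlier outcomes, that turns the memory into a new memory and an input register. At the end of the block the memory is measured and discarded.

A $(B,t)$-\emph{protocol} is a sequence of blocks, each of length at most $t$, with total length at most $B$. Each block, including its length, may be chosen from the classical record of the previous ones. The protocol outputs estimates $\hat p_1,\dots,\hat p_n$. The procedure of~\cite{catak} is a $(B,1)$-protocol.

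\subsection{The Optimal Score Gap}

Define
\[
\Err(n,d,B,t)=\sup_{\rho_1,\dots,\rho_n}\ \inf_{(B,t)\text{-protocols}}\ \sup_{M\in\POVM}\ \E\,\frac1n\sum_{i=1}^n|\hat p_i-p_i|.
\]
We may clip the estimates to $[0,1]$. For any labels $y_i\in\{0,1\}$ and any loss $\ell$ that is $L$-Lipschitz in the score,
\[
\frac1n\sum_i\ell(p_i,y_i)-\frac1n\sum_i\ell(\hat p_i,y_i)\le\frac Ln\sum_i|\hat p_i-p_i|.
\]
Equality holds for $\ell(p,y)=|p-y|$ and $y_i=\mathbf 1\{\hat p_i>p_i\}$. So the score gap is exactly the finite-shot error taken uniformly over labelings and $1$-Lipschitz losses.

\subsection{Information per Block and Main Bound}

Let $w$ be the classical record of a block and $P_M(w)$ its likelihood. The \emph{gradient} of the block at $M$ is the random Hermitian matrix $J$ defined by
\[
\Tr(J\Delta)=\frac{\mathrm d}{\mathrm d\lambda}\log P_{M+\lambda\Delta}(w)\Big|_{\lambda=0}
\qquad\text{for all Hermitian }\Delta.
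\]

\begin{proposition}[Gradient of a coherent block]\label{prop:gradient}
Let $I/4\preceq M\preceq 3I/4$. For every block of length $u$ there is a matrix $N\succeq0$, depending on the record, with the following properties. Expectations are under $P_M$.
\begin{enumerate}[label=(\alph*),nosep]
\item $-N\preceq J\preceq N$ and $\|J\|_1\le\Tr N\le4u$.
\item $\E\exp\bigl(\Tr(J\Delta)-4\Tr(N\Delta^2)\bigr)\le1$ for every fixed Hermitian $\Delta$ with $\|\Delta\|\le1/8$.
\item $\E\|J\|\le8\sqrt{u\Lambda}$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof sketch.}
The gradient is a signed sum of rescaled states of the discarded registers, conditioned on the record. Parts (a) and (b) follow from this representation. The final measurement affects all the summands, so they need not be martingale differences. For (c) we compare the device with a fictitious one that has an internal $d$-dimensional register. Its outcome probabilities also sum to one, and a multivariate trace inequality turns this identity into an exponential moment bound. Details are in Appendix~\ref{app:gradient}.\hfill$\square$

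\medskip
Applying these bounds to random training states gives the lower bound, proved in Appendix~\ref{app:lower}.

\begin{proposition}[Hard training sets]\label{prop:lower}
For every integer $m\in[d,d^2]$ there are $m$ pure states on which every $(B,t)$-protocol has expected score gap at least
\[
c\Bigl(\frac md+\frac{B\gamma}m\Bigr)^{-1/2}
\]
for some $M$ with $I/4\preceq M\preceq3I/4$. Here one may take
\begin{enumerate}[label=(\roman*),nosep]
\item $\gamma=m/d$, for every $t$;
\item $\gamma=1$, if $t=1$;
\item $\gamma=\Lambda\,(1+t/d+m\sqrt t/d^2)$, if $t\le d^2$.
\end{enumerate}
\end{proposition}

The matching protocols are constructed in Appendix~\ref{app:upper}.

\begin{proposition}[Achievable score gaps]\label{prop:upper}
For all $n$ and all $1\le t\le B$, the quantity $\Err(n,d,B,t)^2$ is at most each of
\begin{enumerate}[label=(\roman*),nosep]
\item $\min\{n/B,\ \sqrt{d/B},\ d^2/B\}$;
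\item $C\bigl(d/B+\min\{nd\Lambda/(Bt),\ d\sqrt{\Lambda/(Bt)}\}\bigr)$;
\item $C\bigl(d/B+d^2/(B\sqrt t)\bigr)$;
\item $d/(2B)$, if $t=B$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Optimal score gap]\label{thm:main}
Let $n,B\ge d$ and $1\le t\le B$, and let $\Gamma$ be as in~\eqref{eq:rate}. Then
\[
c\,\Lambda^{-1/2}\,\Gamma(n,d,B,t)\ \le\ \Err(n,d,B,t)\ \le\ C\,\Lambda^{1/2}\,\Gamma(n,d,B,t).
\]
Both powers of $\Lambda$ can be omitted if $t=1$ or $t\ge\min\{B,d^2\}$. In the latter case $\Err=\Theta(\sqrt{d/B})$.
\end{theorem}

\paragraph{Scope of the theorem.}
The upper bound holds for every known training set, pure or mixed. The lower bound is for particular sets of pure states. It remains valid if the experimenter receives only copies of these states, since copies can be prepared from descriptions.

\subsection{Budget Allocation}

Write $\Gamma_\infty$ for~\eqref{eq:rate} with the statewise term removed. In the \emph{learning problem}, a learner may draw any number of classically described states from an unknown distribution $\mathcal P$. It runs a $(B,t)$-protocol on an unknown $M\in\POVM$ and returns a predictor $f$. Its error is the expectation of $|f(\rho)-\Tr(M\rho)|$ for a fresh $\rho\sim\mathcal P$.

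\begin{theorem}[Allocation rule and learning rate]\label{thm:allocation}
Let $B\ge d$ and $1\le t\le B$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $B\le d^2+d^3/t$, and put
\[
n^*=\Bigl\lceil\sqrt{B(d+t)}\Bigr\rceil.
\]
The sum $\sqrt{d/n}+\Err(n,d,B,t)$ is at least $c\Lambda^{-1/2}(d/B_t)^{1/4}$ for every $n$. It is at most $C\Lambda^{1/2}(d/B_t)^{1/4}$ for every $n\ge n^*$.
\item The minimax error of the learning problem lies between $c\Lambda^{-1/2}\Gamma_\infty$ and $C\Lambda^{1/2}\Gamma_\infty$.
\end{enumerate}
The powers of $\Lambda$ can be omitted if $t=1$ or $t\ge\min\{B,d^2\}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}. Solving part (b) for $B$ at $t=1$ and at $t=B$ gives the shot counts in C4, for $\varepsilon$ below an absolute constant. Table~\ref{tab:regimes} lists the three regimes.

\begin{table}[h]
\centering
\caption{The order of $\Gamma_\infty$ for $B\ge d$ and $t\le B$.}
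\label{tab:regimes}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Budget}&\textbf{Coherence}&\textbf{Rate}&\textbf{Protocol}\\
\midrule
$B\le d^2+d^3/t$&$t\le d$&$(d/B)^{1/4}$&Measure the training states\\
$B\le d^2+d^3/t$&$t\ge d$&$(d^2/(Bt))^{1/4}$&Pointer measurement\\
$B\ge d^2+d^3/t$&any&$\sqrt{d/B}\,\max\{1,(d^2/t)^{1/4}\}$&Unbiased tomography\\
\bottomrule
\end{tabular}
\end{table}

% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\subsection{Interpretation of the Threshold at $t\approx d$}

The following picture explains the proofs informally. A measurement on $\mathbb C^d$ can move the scores of about $d/\varepsilon^2$ generic states independently by $\pm\varepsilon$, provided that this number is at most $d^2$. If each shot serves one state, every state needs $\varepsilon^{-2}$ shots and the total is $d/\varepsilon^4$.

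A maximally entangled shot instead overlaps each training state with weight $1/d$. In a block of $t$ such shots, a given state is met about $t/d$ times. A joint measurement gains over separate ones when many shots of a block concern the same direction, and for the training states this begins at $t\approx d$. Tomography gains earlier, because there every direction is of interest.

\subsection{Implications for Resource Planning}

With classical records only and $d\le B\le d^3$, the allocation of~\cite{catak} is optimal up to its logarithm. Taking more states does no harm if the shots are pooled, so the optimal trade-off is flat beyond $n^*$. For $B>d^3$, pooling gives the smaller rate $d/\sqrt B$.

With full coherence and $B=nS$, the optimal score gap is at most $\sqrt{d/n}/\sqrt{2S}$. This is below the sample term for every $S\ge1$, so there is no shot-limited regime.

\subsection{Limitations}

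\paragraph{L1. Worst case over the full class.}
The hard measurements have spectrum in $[1/4,3/4]$. The lower bound need not hold for a restricted circuit family, under a promise that $M$ is a projector, or when the circuit implementing $M$ can be inverted.

\paragraph{L2. Only shots are counted.}
The coherent protocols use the descriptions of the training states and a noiseless memory. We make no claim about their gate complexity.

\subsection{Open Problems}

\begin{description}[leftmargin=0pt]
\item[OP1.] Find the exact powers of $\log d$ at intermediate coherence lengths.
\item[OP2.] Determine the score gap when the memory has a bounded number of qubits but never has to be measured.
\end{description}

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

For known training states and a black-box classifier, we determined the worst-case score gap up to logarithms of the dimension, for all $n,B\ge d$ and every coherence length. Below the tomographic regime, the rate $(d/B)^{1/4}$ withstands adaptivity and coherent processing of up to $d$ shots. Longer coherence improves it by a factor $(t/d)^{1/4}$, down to the limit $\sqrt{d/B}$.

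\newpage
\appendix

% ============================================================
\section{Proof of Proposition~\ref{prop:gradient}}
\label{app:gradient}
% ============================================================

\step{Step 1: The law of the record.}
Fix $\bs=(s_1,\dots,s_u)$. Run the operations of the block as if the outcomes were $\bs$, but set the input registers $1,\dots,u$ aside without measuring them. Let $T_\bs(\mathrm do)$ be their unnormalized state when the final measurement returns $o$.

Measuring an input register commutes with all later operations. Hence the true record $w=(\bs,o)$ has law
\[
\Tr\bigl[T_\bs(\mathrm do)M_\bs\bigr],\qquad M_\bs=M_{s_1}\otimes\dots\otimes M_{s_u}.
\]
The matrix $\tau_\bs=\int T_\bs(\mathrm do)$ is a state, and it is \emph{causal}: its marginal on registers $1,\dots,j$ depends only on $s_1,\dots,s_{j-1}$.

Let $T_w$ be the density of $T_\bs(\mathrm do)$ with respect to its trace, and put
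\[
P_M(w)=\Tr(T_wM_\bs),\qquad \phi=M_\bs^{1/2}T_wM_\bs^{1/2}/P_M(w).
\]
Then $\phi$ is a state. Write $\phi_j$ for its marginal on register $j$.

\step{Step 2: Parts (a) and (b).}
For Hermitian $\Delta$, put $G_j=s_jM_{s_j}^{-1/2}\Delta M_{s_j}^{-1/2}$. Since $(M+\Delta)_s=M_s+s\Delta$,
\begin{equation}
\frac{P_{M+\Delta}(w)}{P_M(w)}=\Tr\Bigl[\phi\bigotimes_{j}(I+G_j)\Bigr].
\label{eq:lr}
\end{equation}
Differentiating gives
\[
J=\sum_js_jN_j,\qquad N_j=M_{s_j}^{-1/2}\phi_jM_{s_j}^{-1/2}.
\]
Each $N_j$ is positive semidefinite with trace at most $4$. So (a) holds with $N=\sum_jN_j$.

If $\|\Delta\|\le1/8$, then $\|G_j\|\le1/2$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ show that the logarithm of~\eqref{eq:lr} is at least
\[
\sum_j\Tr\bigl[\phi_j(G_j-G_j^2)\bigr]\ge\Tr(J\Delta)-4\Tr(N\Delta^2).
\]
The likelihood ratio has mean one, which proves (b).

\step{Step 3: A device with an internal register.}
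Add a $d$-dimensional register $0$, and let $\mathbb F_{0j}$ swap it with register $j$. For real $\theta$ and $|\lambda|\le1/8$, define
\[
D_j=s_jM_{s_j}^{-1/2}\,\mathbb F_{0j}\,M_{s_j}^{-1/2},\qquad
W_\theta=(I+\lambda D_u)^{\frac{1+\ii\theta}2}\cdots(I+\lambda D_1)^{\frac{1+\ii\theta}2},
\]
where $M_{s_j}$ acts on register $j$. Each $D_j$ is Hermitian with $\|D_j\|\le4$. Let $Z_\theta=\Tr[W_\theta^\dagger W_\theta(I\otimes\phi)]$. We claim that
\begin{equation}
\E Z_\theta=d.
\label{eq:norm}
\end{equation}

Put $Y_j=(I+\lambda D_j)^{(1+\ii\theta)/2}M_{s_j}^{1/2}$. This operator acts on registers $0$ and $j$, and depends on $\bs$ only through $s_j$. We have $W_\theta M_\bs^{1/2}=Y_u\cdots Y_1$, so
\[
\E Z_\theta=\sum_\bs\Tr\bigl[Y_1^\dagger\cdots Y_u^\dagger Y_u\cdots Y_1\,(I\otimes\tau_\bs)\bigr].
\]
Moreover,
\[
\sum_{s_j=\pm1}Y_j^\dagger Y_j=\sum_{s=\pm1}(M_s+s\lambda\mathbb F_{0j})=I.
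\]
By causality, $\tau_\bs$ does not depend on $s_u$. Summing over $s_u$ therefore removes $Y_u^\dagger Y_u$. We can then trace out register $u$, and the remaining state does not depend on $s_{u-1}$. Repeating this leaves the trace of the identity on register $0$, which proves~\eqref{eq:norm}.

\step{Step 4: Part (c).}
The inequality of~\cite{sbt}, for the Frobenius norm, states that Hermitian matrices $H_k$ satisfy
\[
\log\Bigl\|\exp\sum_kH_k\Bigr\|_F\le\int_{\mathbb R}\beta(\theta)\log\Bigl\|\prod_ke^{(1+\ii\theta)H_k}\Bigr\|_F\,\mathrm d\theta,
\]
where $\beta(\theta)=\frac\pi2(\cosh\pi\theta+1)^{-1}$ is a probability density.

Suppose first that $\phi$ is invertible. Apply the inequality to the matrices $\frac12\log(I+\lambda D_j)$, for $j=u,\dots,1$, followed by $\frac12I\otimes\log\phi$. With Jensen's inequality, this gives
\[
\log\Tr\exp\Bigl(I\otimes\log\phi+\sum_j\log(I+\lambda D_j)\Bigr)\le\log\int\beta(\theta)Z_\theta\,\mathrm d\theta.
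\]
Every state $\varrho$ and Hermitian $X$ satisfy $\log\Tr e^X\ge\Tr(\varrho X)-\Tr(\varrho\log\varrho)$. Take $\varrho=vv^\dagger\otimes\phi$ for a unit vector $v$. Its entropy cancels the term $\log\phi$, and $\Tr(\varrho D_j)=s_jv^\dagger N_jv$. Using $\log(1+x)\ge x-x^2$ again, we obtain
\[
\exp\bigl(\lambda v^\dagger Jv-16u\lambda^2\bigr)\le\int\beta(\theta)Z_\theta\,\mathrm d\theta.
\]
By continuity this also holds for singular $\phi$.

The right side does not depend on $v$. Maximize over $v$, use both signs of $\lambda$, and apply~\eqref{eq:norm}. For $0<\lambda\le1/8$ this yields
\[
\E e^{\lambda\|J\|}\le2d\,e^{16u\lambda^2},
\qquad\text{so}\qquad
\E\|J\|\le\Lambda/\lambda+16u\lambda.
\]
If $u\ge4\Lambda$, choose $\lambda=\sqrt{\Lambda/(16u)}$. Otherwise (a) gives $\|J\|\le4u\le8\sqrt{u\Lambda}$.\hfill$\square$

% ============================================================
\section{Proof of Proposition~\ref{prop:lower}}
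\label{app:lower}
% ============================================================

\noindent\textbf{Proof strategy.}
We construct a smooth prior and a training set, bound the Fisher information about the scores, and convert this into a bound on the absolute error. Below, $\E_\xi$ refers to independent variables $\xi_k$ with density $\cos^2(\pi x/2)$ on $[-1,1]$.

\begin{lemma}[Window function]\label{lem:window}
Let $A(\xi)=\sum_{k=1}^K\xi_kA_k$ with $A_k$ Hermitian, and suppose that $\E_\xi\|A(\xi)\|\le1/8$. There is a compactly supported Lipschitz function $g\ge0$ on $\mathbb R^K$ such that $\int g^2=1$, $\int(\partial_kg)^2\le26$ for all $k$, and $\|A(\xi)\|\le1/2$ on the support of $g$.
\end{lemma}

\begin{proof}
Let $g_0(\xi)=\prod_k\cos(\pi\xi_k/2)$ on $[-1,1]^K$, and zero elsewhere. Put
\[
g_1(\xi)=g_0(\xi)\min\{1,(2-4\|A(\xi)\|)_+\}.
\]
Markov's inequality gives $\int g_1^2\ge1/2$. Jensen's inequality gives $\|A_k\|\,\E_\xi|\xi_k|\le1/8$, and $\E_\xi|\xi_k|=\frac12-\frac2{\pi^2}>\frac14$. Thus $\|A_k\|\le1/2$, and
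\[
\|\partial_kg_1\|_2\le\|\partial_kg_0\|_2+4\|A_k\|\le\pi/2+2.
\]
Take $g=g_1/\|g_1\|_2$.
\end{proof}

\begin{lemma}[Random training set]\label{lem:states}
Let $d\le m\le d^2$ and $q=\lceil d/\Lambda\rceil$. There are pure states $\rho_1,\dots,\rho_m$ with the following properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item $\E_\xi\|\sum_i\xi_i\rho_i\|\le C\sqrt{m/d}$.
\item $\|\sum_i\rho_i\|\le Cm/d$, and $\|\sum_{i\in U}\rho_i\|\le C$ for every set $U$ of $q$ indices.
\item For every Hermitian $X$ there is a set $U$ of $q$ indices with
\[
\sum_{i\notin U}\Bigl(\Tr(X\rho_i)-\frac{\Tr X}d\Bigr)^2\le C\Bigl(\frac m{d^2}\|X\|\,\|X\|_1+\frac{\|X\|_1^2}q\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_m$ be independent and uniform in $\{\pm1\}^d$. Put $\rho_i=z_iz_i^\top/d$ and $y_i(X)=z_i^\top Xz_i-\Tr X$. Let $\mathcal X_r$ be the set of Hermitian matrices of rank at most $r$ and norm at most $1$, and define
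\[
h_\tau(y)=\min\{y^2/\tau,|y|\}.
\]
The Hanson--Wright inequality~\cite{rv}, applied to the real part of $X$, bounds $\Pr(|y_i(X)|>x)$ by $2\exp(-c_0\min\{x^2/\|X\|_F^2,x/\|X\|\})$ with an absolute constant $c_0$. Hence
\begin{equation}
\Pr\bigl(h_r(y_i(X))>x\bigr)\le2e^{-c_0x}\qquad\text{for }X\in\mathcal X_r.
\label{eq:hw}
\end{equation}
We show that each property holds with probability at least $0.9$.

\step{Step 1: (P1) and (P2).}
For a unit vector $v$, the variables $|v^\dagger z_i|^2$ have mean one and are subexponential by~\eqref{eq:hw}. Let $\zeta_i$ denote either $|v^\dagger z_i|^2-1$ or $\xi_i|v^\dagger z_i|^2$. For a fixed set $U$, Bernstein's inequality gives
\[
\Pr\Bigl(\Bigl|\sum_{i\in U}\zeta_i\Bigr|>C\bigl(\sqrt{|U|x}+x\bigr)\Bigr)\le2e^{-x}.
\]
The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^{2d}$ points. Also $q\le d$, and there are at most $m^q\le e^{4d}$ sets of size $q$. A union bound with $x=Cd$ proves (P2).

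With the second choice of $\zeta_i$, integrating the tail gives $\E_z\E_\xi\|\sum_i\xi_i\rho_i\|\le C(\sqrt{md}+d)/d$. Markov's inequality then gives (P1).

\step{Step 2: A norm that controls trimmed sums.}
For $y\in\mathbb R^m$, define
\[
\|y\|_*=\sup\{\langle a,y\rangle:\|a\|_2\le1,\ \|a\|_\infty\le q^{-1/2}\}.
\]
If $U$ indexes the $q$ largest values of $|y_i|$, then
\begin{equation}
\|y_{U^c}\|_2\le\|y\|_*.
\label{eq:trim}
\end{equation}
To see this, let $b=\min_{i\in U}|y_i|$. If $\|y_{U^c}\|_2\le\sqrt q\,b$, take $a=q^{-1/2}\operatorname{sign}(y)$ on $U$ and zero elsewhere. Otherwise $a=y_{U^c}/\|y_{U^c}\|_2$ is admissible.

For $|b|\le1$ and real $x$ we have $bx\le h_\tau(x)+\tau b^2/4$. Applying this with $b=\sqrt q\,a_i$ and summing gives, for every $\tau>0$,
\begin{equation}
\|y\|_*\le q^{-1/2}\sum_ih_\tau(y_i)+\tau\sqrt q/4.
\label{eq:huber}
\end{equation}

\step{Step 3: Matrices of low rank.}
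Fix $X\in\mathcal X_r$ and $\tau\ge r$. Put $c_1=c_0/4$ and $y_i=y_i(X)$. By~\eqref{eq:hw}, $\E y_i^4\le Cr^2$ and $\E e^{2c_1h_r(y_i)}\le C$. Since $e^x\le1+xe^x$ and $h_\tau\le h_r$, the Cauchy--Schwarz inequality gives
\[
\E e^{c_1h_\tau(y_i)}\le1+\frac{c_1}\tau\,\E\bigl[y_i^2e^{c_1h_r(y_i)}\bigr]\le1+\frac{Cr}\tau.
\]
So $\sum_ih_\tau(y_i)\le C(mr/\tau+x)$, except with probability $e^{-x}$.

Every element of $\mathcal X_r$ is a product of a $d\times r$ and an $r\times d$ contraction. By the volume bound, $\mathcal X_r$ contains a $1/4$-net in operator norm with at most $e^{Crd}$ points. Take $x$ to be a large multiple of $rd$, and take $\tau=r+\sqrt{mr/q}$. A union bound and~\eqref{eq:huber} show that, with probability at least $0.9$,
\begin{equation}
\|y(X)\|_*\le C\bigl(\sqrt{mr}+rd/\sqrt q\bigr)
\label{eq:lowrank}
\end{equation}
at all net points, for all $r\le d$.

The difference between an element of $\mathcal X_r$ and its nearest net point is a sum of two elements of $\frac14\mathcal X_r$. The supremum of $\|y(X)\|_*$ over $\mathcal X_r$ is therefore at most twice its maximum over the net. So~\eqref{eq:lowrank} holds on all of $\mathcal X_r$, with the constant doubled.

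\step{Step 4: General matrices.}
For Hermitian $X\ne0$, put $r=\lceil\|X\|_1/\|X\|\rceil\le d$. Sort the eigenvalues by decreasing modulus and split them into consecutive groups of $r$. This writes $X=\sum_bX_b$ with ranks at most $r$ and
\[
\sum_b\|X_b\|\le\|X\|+\|X\|_1/r\le2\|X\|.
\]
By~\eqref{eq:lowrank}, $\|y(X)\|_*\le C\bigl(\sqrt{m\|X\|\|X\|_1}+d\|X\|_1/\sqrt q\bigr)$. Dividing by $d$ and using~\eqref{eq:trim} proves (P3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix the states of Lemma~\ref{lem:states}.

\step{Step 1: Information in one block.}
Consider a block of length $u\le t$ and an $M$ with $I/4\preceq M\preceq3I/4$. Put $x_i=\Tr(J\rho_i)$ and $\nu_i=\Tr(N\rho_i)$, so that $|x_i|\le\nu_i\le4u$. We claim that, in each of the cases (i)--(iii),
\begin{equation}
\E\sum_ix_i^2\le Cu\gamma.
\label{eq:fisher}
\end{equation}
Apply Proposition~\ref{prop:gradient}(b) to $\lambda\Delta$ and expand at $\lambda=0$. For every fixed Hermitian $\Delta$ this gives
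\begin{equation}
\E\Tr(J\Delta)=0,\qquad \E\bigl[(\Tr J\Delta)^2\bigr]\le8\,\E\Tr(N\Delta^2).
\label{eq:second}
\end{equation}
Since $\rho_i^2=\rho_i$, we get $\E\sum_ix_i^2\le32u\|\sum_i\rho_i\|$. With (P2), this proves case (i).

Now let $U$ be the set given by (P3) for $X=J$. By~\eqref{eq:second}, $\E(\Tr J)^2\le32u$. Using $m\le d^2$ and $\|J\|_1\le4u$, we find
\begin{equation}
\E\sum_{i\notin U}x_i^2\le C\Bigl(u+\frac{mu}{d^2}\,\E\|J\|+\frac{u^2}q\Bigr).
\label{eq:outside}
\end{equation}
By (P2), we also have $\sum_{i\in U}\nu_i\le Cu$ for every record.

If $u=1$, then $\|J\|\le4$ and $x_i^2\le4\nu_i$. The expected sums over $U$ and over its complement are both at most $C$, which proves case (ii).

For case (iii), Proposition~\ref{prop:gradient}(b) gives $\E\exp(\lambda x_i-4\lambda^2\nu_i)\le1$ for each fixed $|\lambda|\le1/8$. The exponent is largest at $\lambda=x_i/(8\nu_i)\in[-1/8,1/8]$, where it equals $x_i^2/(16\nu_i)$. Here we read $0/0$ as $0$. Rounding this $\lambda$ to the grid $\{j/(8u):|j|\le u\}$ lowers the exponent by less than $1$. Summing over the grid and over $i$ gives
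\[
\E\exp\Bigl(\max_i\frac{x_i^2}{16\nu_i}\Bigr)\le e\,m(2u+1).
\]
As $m,u\le d^2$, Jensen's inequality yields $\E\max_ix_i^2/\nu_i\le C\Lambda$. Hence $\E\sum_{i\in U}x_i^2\le Cu\Lambda$. Add~\eqref{eq:outside} and use Proposition~\ref{prop:gradient}(c):
\[
\E\sum_ix_i^2\le Cu\Bigl(\Lambda+\frac{m\sqrt{u\Lambda}}{d^2}+\frac{u\Lambda}d\Bigr).
\]
This proves case (iii) of~\eqref{eq:fisher}.

\step{Step 2: The prior and the whole protocol.}
By (P1), we can choose $\eta=c\sqrt{d/m}$ so that $A_i=\eta\rho_i$ satisfies the hypothesis of Lemma~\ref{lem:window}. Draw $\xi$ with density $g^2$ and put $M_\xi=(I+A(\xi))/2$. Then $I/4\preceq M_\xi\preceq3I/4$, and $\partial_i\Tr(M_\xi\rho_i)=\eta/2$.

Let $P_\xi$ be the likelihood of the full record, including any internal randomness, relative to its law at $M=I/2$. It is a polynomial in $\xi$, and it lies between $2^{-B}$ and $2^B$ on the support of $g$.

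The derivative $\partial_i\log P_\xi$ is the sum of $\frac\eta2x_i$ over the blocks. For fixed $\xi$ these terms are martingale differences by~\eqref{eq:second}, so their second moments add. Put $\mathcal I_i=\E[(\partial_i\log(g^2P_\xi))^2]$, with the expectation over $\xi$ and the record. The block lengths sum to at most $B$, so~\eqref{eq:fisher} gives
\begin{equation}
\frac1m\sum_i\mathcal I_i
=\frac1m\sum_i\Bigl(4\int(\partial_ig)^2+\E(\partial_i\log P_\xi)^2\Bigr)
\le104+\frac{C\eta^2B\gamma}m.
\label{eq:total}
\end{equation}

\step{Step 3: From information to absolute error.}
We use the integration by parts behind the van Trees inequality~\cite{gl}. Let $\delta_i=\Tr(M_\xi\rho_i)-\hat p_i$, and let $\varphi$ clip its argument to $[-h,h]$. For each record, $\varphi(\delta_i)g^2P_\xi$ is a compactly supported Lipschitz function of $\xi$. Its derivative in $\xi_i$ integrates to zero, so
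\[
\frac\eta2\Pr(|\delta_i|<h)=-\E\bigl[\varphi(\delta_i)\,\partial_i\log(g^2P_\xi)\bigr]\le h\sqrt{\mathcal I_i}.
\]
It follows that
\[
\E|\delta_i|\ge\int_0^\infty\bigl(1-2h\sqrt{\mathcal I_i}/\eta\bigr)_+\,\mathrm dh=\frac{\eta}{4\sqrt{\mathcal I_i}}.
\]
By the convexity of $x\mapsto x^{-1/2}$ and~\eqref{eq:total},
\[
\frac1m\sum_i\E|\delta_i|\ge\frac\eta4\Bigl(104+\frac{C\eta^2B\gamma}m\Bigr)^{-1/2}\ge c\Bigl(\frac md+\frac{B\gamma}m\Bigr)^{-1/2}.
\]
Some $M_\xi$ has expected score gap at least this average.
\end{proof}

% ============================================================
\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}
% ============================================================

\noindent\textbf{Setup.}
By the Cauchy--Schwarz inequality, it suffices to bound the mean square error $\E\frac1n\sum_i(\hat p_i-p_i)^2$. Put $H=2M-I$, so that $p_i=(1+\Tr(H\rho_i))/2$ and $\|H\|_F^2\le d$.

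\step{Step 1: Reduction to principal components.}
Give $\mathbb R^n$ the inner product $\frac1n\sum_ia_ib_i$, and consider the map $X\mapsto(\Tr(X\rho_i))_i$ on Hermitian matrices. Its rank $r$ is at most $\min\{n,d^2\}$. Its squared singular values sum to $\frac1n\sum_i\|\rho_i\|_F^2\le1$, so the $k$-th largest of them is at most $1/k$.

Let $e_1,\dots,e_r\in\mathbb R^n$ be the corresponding orthonormal singular vectors, and put
\[
\vartheta_k=\frac1n\sum_ie_k(i)\Tr(H\rho_i).
\]
Suppose that, for each $K\le r$, some protocol estimates $\vartheta_1,\dots,\vartheta_K$ with total mean square error at most $aK+b$. Estimate the vector $(\Tr(H\rho_i))_i$ by $\sum_{k\le K}\hat\vartheta_ke_k$. The squared truncation error is zero if $K=r$, and at most $d/(K+1)$ otherwise. The choices $K=r$ and $K=\min\{r,\lfloor\sqrt{d/a}\rfloor\}$ show that the scores can be estimated with mean square error at most
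\begin{equation}
\tfrac14\bigl(b+\min\{ar,\,2\sqrt{ad}\}\bigr).
\label{eq:pca}
\end{equation}

\step{Step 2: Part (i).}
Choose $i$ uniformly and measure $\rho_i$, with outcome $s$. Then $s\,e_k(i)$ has mean $\vartheta_k$ and second moment $1$. Averaging $B$ such shots gives $a=1/B$ and $b=0$ in~\eqref{eq:pca}.

\step{Step 3: Storing a shot.}
For a state $\sigma$, prepare $\sum_j\sqrt\sigma|j\rangle\otimes|j\rangle$ and send the second register to the device. On outcome $s$, the first register has unnormalized state $\sqrt\sigma M_s^\top\sqrt\sigma$. Transposing $M$ and all the $\rho_i$ leaves the scores unchanged, so we drop the transpose from the notation. One shot then provides one copy of
\begin{equation}
\omega_M=\sum_{s=\pm1}|s\rangle\langle s|\otimes\sqrt\sigma M_s\sqrt\sigma.
\label{eq:stored}
\end{equation}

\step{Step 4: The pointer measurement for part (ii).}
Take $\sigma=\frac12\bigl(\frac1n\sum_i\rho_i+I/d\bigr)$ and $O_i=\sigma^{-1/2}\rho_i\sigma^{-1/2}$. Then $0\preceq O_i\preceq2dI$ and $\frac1n\sum_iO_i\preceq2I$, so $\frac1n\sum_iO_i^2\preceq4dI$. For $k\le K$, put
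\[
A_k=\frac\kappa n\sum_ie_k(i)O_i,\qquad\kappa=(512\,d\Lambda)^{-1/2}.
\]
Bessel's inequality gives $\sum_kA_k^2\preceq4d\kappa^2I$. Also $\Tr(\sqrt\sigma H\sqrt\sigma A_k)=\kappa\vartheta_k$.

A sum of Hermitian $d\times d$ matrices $X_k$ with independent uniform signs has expected norm at most $(2\Lambda\|\sum_kX_k^2\|)^{1/2}$~\cite[Theorem~4.1.1]{tropp}. Conditioning on the $|\xi_k|$, we get $\E_\xi\|A(\xi)\|\le1/8$. Let $g$ be given by Lemma~\ref{lem:window}.

Near the support of $g$, define
\[
R(\xi)=\bigl(\tfrac34I-A(\xi)^2\bigr)^{1/2},\qquad
V_s(\xi)=\begin{pmatrix}\frac12I-\ii sA(\xi)\\ R(\xi)\end{pmatrix},\qquad
\Omega_M(\xi)=\bigoplus_{s=\pm1}V_s(\xi)\sqrt\sigma\sqrt{M_s}.
\]
Each $V_s(\xi)$ is an isometry. Hence $\Omega_M(\xi)$ is a unit vector for the Frobenius inner product.

A block starts with a pointer in the state $g\in L^2(\mathbb R^K)$ and repeats the following $t$ times.
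\begin{enumerate}[nosep]
\item Store a shot as in~\eqref{eq:stored}, with outcome $s$.
\item Apply $V_s(\xi)$ to the stored register, controlled on the pointer position $\xi$.
\item Prepare a further register in the state $\overline{\Omega_{I/2}(\xi)}$, again controlled on $\xi$. This state is known, so it costs no shot.
\end{enumerate}
The block ends by measuring the commuting momenta $Q_k=\ii\partial_k$ of the pointer. Just before this measurement, the pointer state has the purification
\[
\Psi(\xi)=g(\xi)\,\Phi(\xi)^{\otimes t},\qquad\Phi=\Omega_M\otimes\overline{\Omega_{I/2}}.
\]

\step{Step 5: Mean and variance of the pointer.}
Direct multiplication gives
\[
\ii V_s^\dagger\partial_kV_s=\tfrac s2A_k+\ii(AA_k+R\,\partial_kR).
\]
The second term does not depend on $s$, and $M_++M_-=I$. Therefore
\[
\langle\Omega_M,\ii\partial_k\Omega_M\rangle=\tfrac\kappa2\vartheta_k+b_k(\xi),
\]
where $b_k$ is real and does not depend on $M$. For $M=I/2$ the first term vanishes, and complex conjugation reverses the sign of the second. Thus
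\[
\langle\Phi,\ii\partial_k\Phi\rangle=\mu_k:=\kappa\vartheta_k/2\qquad\text{for every }\xi.
\]

Put $\Phi_k^\perp=(\ii\partial_k-\mu_k)\Phi$, which is orthogonal to $\Phi$. Then
\[
(Q_k-t\mu_k)\Psi=\ii(\partial_kg)\Phi^{\otimes t}+g\sum_{j=1}^t\Phi^{\otimes(j-1)}\otimes\Phi_k^\perp\otimes\Phi^{\otimes(t-j)},
\]
and the $t+1$ terms are orthogonal at each $\xi$. Since $\int g\,\partial_kg=0$, it follows that
\begin{equation}
\E Q_k=t\mu_k,\qquad\Var Q_k=\int(\partial_kg)^2+t\int g^2\,\|\Phi_k^\perp\|^2.
\label{eq:pointer}
\end{equation}

The two tensor factors of $\Phi$ make orthogonal contributions to $\Phi_k^\perp$. Hence
\[
\|\Phi_k^\perp\|^2\le\|\partial_k\Omega_M\|^2+\|\partial_k\Omega_{I/2}\|^2=2\Tr\bigl[\sigma\bigl(A_k^2+(\partial_kR)^2\bigr)\bigr].
\]
To bound the last term, use the norm $\|(X_k)\|_{\mathrm{col}}=\|\sum_kX_k^\dagger X_k\|^{1/2}$. On the support of $g$ it satisfies $\|(A^jA_kA^l)\|_{\mathrm{col}}\le2^{-j-l}\|(A_k)\|_{\mathrm{col}}$. The nonconstant Taylor coefficients of $f(x)=\sqrt{3/4-x^2}$ are all nonpositive. Differentiating the series for $R=f(A)$ term by term therefore gives
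\[
\|(\partial_kR)\|_{\mathrm{col}}\le|f'(1/2)|\,\|(A_k)\|_{\mathrm{col}}\le\|(A_k)\|_{\mathrm{col}}.
\]
So $\sum_k\|\Phi_k^\perp\|^2\le16d\kappa^2$.

By~\eqref{eq:pointer}, the estimates $2Q_k/(t\kappa)$ are unbiased for $\vartheta_k$, with total variance at most
\[
\frac4{t^2\kappa^2}\bigl(26K+16td\kappa^2\bigr)\le C\Bigl(\frac{Kd\Lambda}{t^2}+\frac dt\Bigr).
\]
Average over $\lfloor B/t\rfloor\ge B/(2t)$ independent blocks. This gives $a=Cd\Lambda/(Bt)$ and $b=Cd/B$ in~\eqref{eq:pca}, which proves (ii).

\step{Step 6: Part (iii).}
By~\cite[Theorems~1.3 and~1.4]{psw}, a measurement on $t$ copies of any state $\omega$ returns an unbiased estimate $\hat\omega$ such that, for every Hermitian $O$,
\[
\Var\Tr(O\hat\omega)\le\frac2t\Tr(\omega O^2)+\frac{\E\,\mathrm{rows}}{t^2}\Tr(O^2).
\]
Here $\mathrm{rows}$ is the number of rows of the Young diagram obtained by weak Schur sampling. It is distributed as the length of the longest strictly decreasing subsequence of an i.i.d.\ word of length $t$ (see~\cite{ow}). Hence $\Pr(\mathrm{rows}\ge j)\le\binom tj/j!$, and $\E\,\mathrm{rows}\le C\sqrt t$.

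Apply this to~\eqref{eq:stored} with $\sigma=I/d$ and $O=d\,|{+1}\rangle\langle{+1}|\otimes\rho_i$. Then $\Tr(\omega_MO)=p_i$, $\Tr(\omega_MO^2)\le d$ and $\Tr(O^2)\le d^2$. Averaging over $\lfloor B/t\rfloor$ blocks proves (iii).

\step{Step 7: Part (iv).}
This step uses the method of~\cite{mlw,jhl}. Take $\sigma=I/d$ and write $\Xi_M=\omega_M^{\otimes B}$. On one copy of $\omega_M$, the observable $\frac12I+\frac d2\sum_ss|s\rangle\langle s|\otimes\rho_i$ has mean $p_i(M)=\Tr(M\rho_i)$ and variance at most $d/4$. Its average $\bar O_i$ over the $B$ copies has variance at most $d/(4B)$.

Let $\pi$ be a prior on a finite set $\mathcal N$ of operators $0\prec M\prec I$. Put
\[
\Xi=\sum_M\pi_M\Xi_M,\qquad\Xi^{(i)}=\sum_M\pi_M\,p_i(M)\,\Xi_M.
\]
Measure with the POVM $\{\pi_M\Xi^{-1/2}\Xi_M\Xi^{-1/2}\}_{M\in\mathcal N}$. Its outcome $\hat M$ has marginal law $\pi$, and
\begin{align*}
\E\bigl[p_i(M)p_i(\hat M)\bigr]&=\|\Xi^{-1/4}\Xi^{(i)}\Xi^{-1/4}\|_F^2\\
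&\ge2\Tr(\Xi^{(i)}\bar O_i)-\|\Xi^{1/4}\bar O_i\Xi^{1/4}\|_F^2
\ \ge\ 2\Tr(\Xi^{(i)}\bar O_i)-\Tr(\Xi\bar O_i^2).
\end{align*}
Consequently, for every $i$,
\[
\E\bigl(p_i(\hat M)-p_i(M)\bigr)^2\le2\sum_M\pi_M\Tr\bigl[\Xi_M(\bar O_i-p_i(M))^2\bigr]\le\frac d{2B}.
\]

The mean square error is bilinear in the prior and in the POVM with outcomes in $\mathcal N$, and both range over compact convex sets. By the minimax theorem, one POVM has mean square error at most $d/(2B)$ for all $M\in\mathcal N$. This error is Lipschitz in $M$, uniformly over POVMs. Letting $\mathcal N$ become dense in $\POVM$ proves (iv).\hfill$\square$

% ============================================================
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:allocation}}
\label{app:theorems}
% ============================================================

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.}
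We have $\min\{1/B,d/(Bt)\}\le2/B_t$. The better of parts (i) and (ii) of Proposition~\ref{prop:upper} therefore gives
\[
\Err^2\le C\Lambda\Bigl(\frac dB+\min\Bigl\{\frac n{B_t},\sqrt{\frac d{B_t}}\Bigr\}\Bigr).
\]
Part (iii) supplies the tomographic term. No factor $\Lambda$ is needed for $t=1$, by (i), for $t\ge d^2$, by (iii), or for $t=B$, by (iv).

\step{Lower bound.}
Let $d\le m\le\min\{n,d^2\}$. Form a training set of size $n$ in which each state of Proposition~\ref{prop:lower} occurs at least $\lfloor n/m\rfloor\ge n/(2m)$ times. Averaging the estimates of equal states turns a protocol for this set into one for the $m$ states, with at most twice the score gap. Hence
\begin{equation}
\Err^{-2}\le C\Bigl(\frac md+\frac{B\gamma}m\Bigr).
\label{eq:master}
\end{equation}

The choice $m=d$ in case (i) gives $\Err\ge c\sqrt{d/B}$. If $t\ge\min\{B,d^2\}$, then $\Gamma\le2\sqrt{d/B}$ and we are done.

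Otherwise $t\le d^2$, so $B_t\le2B\sqrt t$. Take $m=\min\{n,d^2,\lceil\sqrt{dB_t}\,\rceil\}$, which is at least $d$. Case (iii) in~\eqref{eq:master} gives
\[
\Err^{-2}\le C\Lambda\Bigl(\frac md+\frac{B_t}m+\frac{B\sqrt t}{d^2}\Bigr)
\le C\Lambda\Bigl(\frac{B_t}n+\sqrt{\frac{B_t}d}+\frac{B\sqrt t}{d^2}\Bigr).
\]
Thus $\Err$ is at least $c\Lambda^{-1/2}$ times the minimum in~\eqref{eq:rate}. For $t=1$, case (ii) gives the same conclusion without $\Lambda$. Combining this with $\Err\ge c\sqrt{d/B}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allocation}]
\textbf{Part (a).}
The condition $B\le d^2+d^3/t$ says exactly that the pooled term is at most the tomographic term. Since $dB_t=B(d+t)\le2B^2$, we also have $\sqrt{d/B}\le2^{1/4}(d/B_t)^{1/4}$.

If $n\ge n^*$, then
\[
\sqrt{d/n}\le(d/B_t)^{1/4}\le\sqrt{n/B_t}.
\]
So $\Gamma$ is of order $(d/B_t)^{1/4}$, and both bounds follow from Theorem~\ref{thm:main}. If $n<n^*$, then $\sqrt{d/n}$ alone is at least $(d/B_t)^{1/4}$.

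\step{Part (b).}
For the lower bound, let $\mathcal P$ be uniform on the states of Proposition~\ref{prop:lower}. Samples from $\mathcal P$ can be simulated, so a learner yields a protocol with $\hat p_i=f(\rho_i)$ and the same error. The preceding proof applies with $m=d$ and with $m=\min\{d^2,\lceil\sqrt{dB_t}\,\rceil\}$.

For the upper bound, draw $n=B$ states and estimate their scores as in Theorem~\ref{thm:main}. Choose $\hat M\in\POVM$ to minimize $\frac1n\sum_i|\Tr(\hat M\rho_i)-\hat p_i|$. By the triangle inequality, its mean absolute error on the sample is at most twice the score gap.

The score class has Rademacher complexity at most $\sqrt{d/n}$~\cite[Proposition~3.1]{catak}. Symmetrization and contraction therefore give
\[
\E\sup_{M'\in\POVM}\Bigl[\E_{\rho\sim\mathcal P}\bigl|\Tr((M'-M)\rho)\bigr|-\frac1n\sum_i\bigl|\Tr((M'-M)\rho_i)\bigr|\Bigr]\le2\sqrt{\frac dB}.
\]
The predictor $f(\rho)=\Tr(\hat M\rho)$ thus has error at most $C\Lambda^{1/2}\Gamma(B,d,B,t)+2\sqrt{d/B}\le C\Lambda^{1/2}\Gamma_\infty$. In both parts, the powers of $\Lambda$ disappear whenever they do in Theorem~\ref{thm:main}.
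\end{proof}

\end{document}
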